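# Independency relationships in polytrees: a short proof of de Campos's characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Campos proved in 1998 that a dependency model coincides with d-separation in a polytree exactly when it satisfies eleven axioms. We give a shorter proof of this theorem. The main step shows that a single non-collider on a chain of the model's skeleton separates the ends of the chain, whatever the other nodes of the chain are and whatever else is observed. It follows that the skeleton is a forest before any edge has been directed. It also follows that independency statements can be split along chains, by the same rule as d-separation statements.

*Keywords*: dependency models, d-separation, graphoids, polytrees, weak transitivity.

## 1. Introduction

A graph can serve as a compact record of the conditional independencies among a set of variables, and it is natural to ask when the record is exact. Pearl and Paz (1985) answered this question for undirected graphs. For directed acyclic graphs (dags), Pearl (1988) listed necessary conditions, and Sadeghi (2017) gave a characterization that requires a suitable ordering of the variables to exist. Polytrees, the dags without undirected cycles, have been studied from the standpoints of inference (Pearl 1988), learning (Rebane and Pearl 1989, Geiger *et al.* 1990) and the reading of dependencies (Peña 2007). De Campos (1998, Theorem 6) characterized their models by eleven axioms that mention only the independency relation.

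The purpose of this paper is to simplify de Campos's proof, which is the only one known to us. That proof first constructs a dag. It then matches marginal independencies with the graph by building connecting chains one node at a time, and extends the match to all conditioning sets by a descending and an ascending induction. Undirected cycles are excluded last.

We exclude cycles first. Chains between two nodes are then unique, and the model and the graph can be compared by showing that they obey the same recursions. This removes the node-by-node construction, the auxiliary lemma that supports it, the descending induction and the separate treatment of directed cycles. It also avoids a difficulty in the original order. The proof of Theorem 4 in de Campos (1998) applies semi-strong union, which fails in general dags, to the constructed graph, while the fact that this graph is a polytree is deduced afterwards from that same theorem.

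Several ingredients come from earlier work. From de Campos (1998) we keep the skeleton, the basic arrows, the roles of the last two axioms (Lemmas 3 and 4), and the ascending induction (the last case of Theorem 1). Detecting colliders by marginal independency and propagating directions from them goes back to Rebane and Pearl (1989). Becker *et al.* (2000) and Peña (2007) split chains at an inner node in order to argue by induction on length. They assume a tree or polytree whose separations hold in the model. Here the graph and the required separations are both obtained from the axioms, through Lemma 2.

Section 2 fixes the terminology. Section 3 states the axioms and proves the characterization, and Section 4 closes with some remarks. The five lemmas are proved in the Appendix. The only result on independency quoted without proof is that d-separation satisfies the first six axioms.

## 2. Preliminaries

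A *dependency model* $M=(U,I)$ consists of a finite set $U$ and a predicate $I(X,Y\mid Z)$ on disjoint subsets of $U$, with $X$ and $Y$ non-empty. We identify an element with the corresponding singleton. Two elements $\alpha,\beta$ are *marginally independent* if $I(\alpha,\beta\mid\emptyset)$, and *marginally dependent* otherwise.

A *chain* in a graph is a sequence of distinct nodes in which consecutive nodes are adjacent, directions being ignored. Its nodes other than the two ends are *inner* nodes. A *polytree* is a dag whose underlying undirected graph is a forest, not necessarily connected. In a forest, two nodes are joined by at most one chain, and every walk that never immediately retraces an edge is a chain.

In a dag $D$, an inner node $\gamma$ of a chain is *head to head* if both of its edges on the chain point to it. A set $Z$ *blocks* the chain if some inner node $\gamma$ meets one of these conditions:

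- $\gamma$ is not head to head and belongs to $Z$;
- $\gamma$ is head to head, and $Z$ contains neither $\gamma$ nor a descendant of $\gamma$.

We write $\langle X,Y\mid Z\rangle_D$, and speak of *d-separation*, when $Z$ blocks every chain between $X$ and $Y$. The model $M$ is *polytree-isomorphic* if $I$ coincides with d-separation in some polytree on $U$.

## 3. Directed graphs: the characterization of polytrees

Two of the axioms concern pairs of variables that cannot be separated, so we name these pairs first.

**Definition 1.** *Two elements $\alpha,\beta$ are adjacent in $M$ if $I(\alpha,\beta\mid Z)$ is false for every $Z\subseteq U\setminus\{\alpha,\beta\}$. When $I$ is symmetric, this relation defines an undirected graph $G_M$ on $U$, the skeleton of $M$.*

The axioms of de Campos (1998) are the following. In each of them, Greek letters denote distinct elements, and the three arguments of every statement are disjoint.

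(P1) Symmetry: $I(X,Y\mid Z)\Rightarrow I(Y,X\mid Z)$.

(P2) Decomposition/composition: $I(X,Y\cup W\mid Z)\Leftrightarrow I(X,Y\mid Z)$ and $I(X,W\mid Z)$.

(P3) Intersection: $I(X,Y\mid Z\cup W)$ and $I(X,W\mid Z\cup Y)\Rightarrow I(X,Y\cup W\mid Z)$.

(P4) Weak union: $I(X,Y\cup W\mid Z)\Rightarrow I(X,W\mid Z\cup Y)$.

(P5) Contraction: $I(X,W\mid Z\cup Y)$ and $I(X,Y\mid Z)\Rightarrow I(X,Y\cup W\mid Z)$.

(P6) Weak transitivity: $I(X,Y\mid Z)$ and $I(X,Y\mid Z\cup\gamma)\Rightarrow I(X,\gamma\mid Z)$ or $I(\gamma,Y\mid Z)$.

(P7) Semi-strong union: $I(\alpha,\beta\mid Z)$ and $\neg I(\alpha,\beta\mid\emptyset)\Rightarrow I(\alpha,\beta\mid Z\cup W)$.

(P8) Semi-strong atriangularity: if $\gamma$ is adjacent to $\alpha$ and to $\beta$, then $I(\alpha,\beta\mid\gamma)$ or $I(\alpha,\beta\mid\emptyset)$.

(P9) Shrinkage: $I(\alpha,\beta\mid Z_1\cup Z_2)\Rightarrow I(\alpha,\beta\mid Z_1)$ or $I(\alpha,\beta\mid Z_2)$, where $Z_1$ and $Z_2$ may overlap.

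(P10) Blocking: if $\gamma$ is adjacent to $\alpha$ and to $\beta$, then $I(\alpha,\delta\mid\gamma\cup\beta)$ or $I(\delta,\beta\mid\gamma\cup\alpha)$ or $I(\alpha\cup\beta,\delta\mid\emptyset)$.

(P11) Marginal chordality: $I(\alpha,\beta\mid\emptyset)$ and $I(\gamma,\delta\mid\emptyset)\Rightarrow I(\alpha,\beta\mid\gamma)$ or $I(\alpha,\beta\mid\delta)$.

Symmetry will be used without comment. We begin with the easy half of the characterization.

**Proposition 1.** *In every polytree, d-separation satisfies P1–P11.*

*Proof.* P1–P6 hold for d-separation in every dag (Pearl 1988, Section 3.3).

A chain with an inner node $\gamma$ is blocked by $\emptyset$ or by $\gamma$. Hence adjacency in the model is adjacency in the polytree, and P8 holds. A chain not blocked by $\emptyset$ has no head to head node, so it is blocked exactly by the sets containing one of its inner nodes. This gives P7. An inner node that blocks a chain for $Z_1\cup Z_2$ does so for $Z_1$ or for $Z_2$, which gives P9.

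For P10 we may assume that a chain joins $\gamma$ to $\delta$. If it passes through $\beta$, then $\gamma$ and $\beta$ are consecutive inner nodes of the chain from $\alpha$ to $\delta$. They cannot both be head to head, so the first alternative holds. Likewise, if it passes through $\alpha$, the second holds. Otherwise $\gamma$ is an inner node of the chains from $\alpha$ and from $\beta$ to $\delta$. The third alternative holds if $\gamma$ is head to head on both, and one of the first two holds if it is not.

For P11, suppose that $\alpha$ and $\beta$ are d-separated by $\emptyset$, but neither by $\gamma$ nor by $\delta$. Then they are joined by a chain with a head to head node $\varepsilon$, and each of $\gamma,\delta$ equals $\varepsilon$ or descends from it. So $\emptyset$ does not d-separate $\gamma$ and $\delta$. □

From here to the end of Theorem 1, $M$ is any model satisfying P1–P11, and chains are taken in $G_M$. Our first lemma repackages standard rules, which appear among the gaussoid axioms of Lněnička and Matúš (2007).

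**Lemma 1.** *For distinct $\alpha,\beta,\gamma\notin Z$, any two of the following imply the third:*

(*a*) $I(\alpha,\beta\mid Z)$;

(*b*) $I(\alpha,\beta\mid Z\cup\gamma)$;

(*c*) $I(\alpha,\gamma\mid Z)$ *or* $I(\gamma,\beta\mid Z)$.

Next we single out the nodes that are to become head to head.

**Definition 2.** *An inner node $\gamma$ of a chain $\cdots\alpha\gamma\beta\cdots$ is a collider on that chain if $I(\alpha,\beta\mid\emptyset)$, and a non-collider otherwise. In the first case, $\alpha\to\gamma$ and $\beta\to\gamma$ are called basic arrows.*

Adjacent nodes are marginally dependent, so weak transitivity shows that, for every chain $\alpha\gamma\beta$,

$$I(\alpha,\beta\mid\emptyset)\ \text{ and }\ I(\alpha,\beta\mid\gamma)\ \text{ are not both true.}\tag{1}$$

The following lemma is the central step.

**Lemma 2.** *If $\gamma$ is a non-collider on some chain from $\alpha$ to $\beta$, then $I(\alpha,\beta\mid Z)$ for every $Z\subseteq U\setminus\{\alpha,\beta\}$ containing $\gamma$.*

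Lemma 2(*a*) of de Campos (1998) is the case in which the chain has no colliders and $Z=\{\gamma\}$. The more general statement is easier to prove, because its induction hypothesis supplies both premises of weak transitivity.

Let $\gamma$ be as in Lemma 2, and now let $Z$ avoid $\alpha$, $\beta$ and $\gamma$. Statement (*b*) of Lemma 1 holds, and therefore

$$I(\alpha,\beta\mid Z)\ \Leftrightarrow\ I(\alpha,\gamma\mid Z)\ \text{ or }\ I(\gamma,\beta\mid Z).\tag{2}$$

Taking $Z=\emptyset$ and splitting repeatedly, down to single edges, we obtain:

$$\text{the ends of a chain without colliders are marginally dependent.}\tag{3}$$

The next lemma supplies the non-colliders needed to apply these results.

**Lemma 3.** *No chain has two consecutive colliders.*

**Proposition 2.** *The skeleton $G_M$ is a forest.*

*Proof.* Any cycle contains three consecutive nodes $\alpha\gamma\beta$ with $\gamma$ a non-collider. For a triangle this holds because $\alpha$ and $\beta$ are adjacent, and for a longer cycle it follows from Lemma 3. Delete from the cycle an edge not incident with $\gamma$. Lemma 2, applied to the remaining chain, makes the ends of the deleted edge independent given $\gamma$. This contradicts their adjacency. □

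To direct this forest, we need to know that two basic arrows never impose conflicting directions.

**Lemma 4.** *If $t_0t_1\cdots t_n$, $n\ge1$, is a chain without colliders, then $t_0\to t_1$ and $t_n\to t_{n-1}$ are not both basic arrows.*

**Proposition 3.** *The edges of $G_M$ can be directed so that, on every chain, the head to head nodes are exactly the colliders.*

*Proof.* Call a chain $t_0\cdots t_n$, $n\ge 1$, *forcing* if it has no colliders and $t_0\to t_1$ is a basic arrow. Direct every edge of every forcing chain forwards, as $t_{i-1}\to t_i$.

No edge receives both directions. Otherwise there would be forcing chains $t_0\cdots\alpha\beta$ and $s_0\cdots\beta\alpha$. Gluing the first to the reverse of the second along their last edge gives a walk $t_0\cdots\alpha\beta\cdots s_0$, any three consecutive nodes of which are consecutive in one of the two chains. As $G_M$ is a forest, this walk is a chain without colliders, and it contradicts Lemma 4.

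The edges still undirected form a forest. Choose a root in each of its components and direct these edges away from the roots.

Every collider is now head to head, since a basic arrow is itself a forcing chain. Conversely, let $\alpha\to\gamma\leftarrow\beta$. The rooting step points at most one edge at $\gamma$, so one of these arrows, say $\alpha\to\gamma$, is the last edge of a forcing chain. If $\gamma$ were a non-collider on $\alpha\gamma\beta$, appending $\beta$ would give another forcing chain, and we would have $\gamma\to\beta$. Hence $\gamma$ is a collider. □

Let $D_M$ be a polytree given by Proposition 3. It remains to compare it with the model.

**Theorem 1.** *If $M$ satisfies P1–P11, then $I(X,Y\mid Z)\Leftrightarrow\langle X,Y\mid Z\rangle_{D_M}$ for all $X,Y,Z$.*

*Proof.* By Proposition 1, both relations satisfy P1–P11, and hence Lemma 1. By P1 and P2, it suffices to compare them on statements $(\alpha,\beta\mid Z)$. We use induction on $|Z|$ and, for fixed $Z$, on the length of the chain from $\alpha$ to $\beta$ when there is one.

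*Case 1: $\alpha$ and $\beta$ are adjacent.* The statement is false in both relations.

*Case 2: the chain from $\alpha$ to $\beta$ has a non-collider $\gamma$.* Every conditioning set containing $\gamma$ separates $\alpha$ from $\beta$ in both relations, by Lemma 2 and by the definition of d-separation. This settles the case $\gamma\in Z$. If $\gamma\notin Z$, Lemma 1 shows that both relations obey (2), whose right-hand side involves shorter chains.

*Case 3: neither of the above.* By Lemma 3, either no chain joins $\alpha$ to $\beta$, or the chain is $\alpha\gamma\beta$ with $\gamma$ a collider. Thus $\emptyset$ d-separates $\alpha$ and $\beta$. We also have $I(\alpha,\beta\mid\emptyset)$, by Lemma 5 below or by the definition of a collider. This settles $Z=\emptyset$. For $Z\ne\emptyset$, write $Z_\delta=Z\setminus\{\delta\}$. Then

$$I(\alpha,\beta\mid Z)\ \Leftrightarrow\ \exists\,\delta\in Z:\ I(\alpha,\beta\mid Z_\delta)\ \text{ and }\ \big[I(\alpha,\delta\mid Z_\delta)\text{ or }I(\delta,\beta\mid Z_\delta)\big].\tag{4}$$

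Indeed, $I(\alpha,\beta\mid Z)$ implies $I(\alpha,\beta\mid Z_\delta)$ for some $\delta\in Z$. We have just seen this when $|Z|=1$, and otherwise it is shrinkage applied to $Z=Z_\delta\cup Z_{\delta'}$ with $\delta\neq\delta'$. Lemma 1 now gives both directions of (4). The same reasoning proves (4) for d-separation, and its right-hand side involves smaller conditioning sets. □

Case 3 used the following fact, whose proof needs only the axioms and Lemma 1.

**Lemma 5.** *Any two marginally dependent elements are joined by a chain in $G_M$.*

Together, Proposition 1 and Theorem 1 give the characterization.

**Theorem 2** (de Campos 1998). *The polytree-isomorphic dependency models are exactly those satisfying P1–P11.*

## 4. Concluding remarks

The proof rests on two reductions shared by the model and the polytree: rule (2) shortens the chain, and rule (4) shrinks the conditioning set. Both are applications of Lemma 1.

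The argument also shows where the less transparent hypotheses act. Blocking is used once, to exclude consecutive colliders. Marginal chordality is used once, to make the forced directions consistent. Intersection is used once, to show that different components of the skeleton are marginally independent. In particular, the skeleton is a forest even without P3 and P11. We have not addressed de Campos's question of whether the list P1–P11 is minimal.

## References

Becker, A., Geiger, D., and Meek, C., 2000, Perfect tree-like Markovian distributions. *Uncertainty in Artificial Intelligence, Proceedings of the Sixteenth Conference*, pp. 19–23.

de Campos, L. M., 1998, Independency relationships and learning algorithms for singly connected networks. *Journal of Experimental and Theoretical Artificial Intelligence*, **10**, 511–549.

Geiger, D., Paz, A., and Pearl, J., 1990, Learning causal trees from dependence information. *Proceedings of the Eighth National Conference on Artificial Intelligence*, pp. 770–776.

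Lněnička, R., and Matúš, F., 2007, On Gaussian conditional independence structures. *Kybernetika*, **43**, 327–342.

Pearl, J., 1988, *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference* (San Mateo: Morgan Kaufmann).

Pearl, J., and Paz, A., 1985, Graphoids: a graph-based logic for reasoning about relevance relations. Technical Report 850038 (R-53-L) (Cognitive Systems Laboratory, UCLA).

Peña, J. M., 2007, Reading dependencies from polytree-like Bayesian networks. *Uncertainty in Artificial Intelligence, Proceedings of the Twenty-Third Conference*; arXiv:1206.5263.

Rebane, G., and Pearl, J., 1989, The recovery of causal poly-trees from statistical data. *Uncertainty in Artificial Intelligence 3* (Amsterdam: North-Holland), pp. 175–182.

Sadeghi, K., 2017, Faithfulness of probability distributions and graphs. *Journal of Machine Learning Research*, **18**; arXiv:1701.08366.

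## Appendix: proofs of the lemmas

*Proof of Lemma 1.* Weak transitivity gives (*c*) from (*a*) and (*b*). Now assume (*c*), say $I(\alpha,\gamma\mid Z)$. The statement $I(\alpha,\beta\cup\gamma\mid Z)$ then follows from (*a*) by composition, and from (*b*) by contraction. In turn it implies both (*a*) and (*b*), by decomposition and weak union. □

*Proof of Lemma 2.* We use induction on the length of the chain. For the chain $\alpha\gamma\beta$, apply P8 and then P7.

In a longer chain we may assume, reversing it if necessary, that the node $\delta$ preceding $\beta$ is not $\gamma$. Put $W=Z\setminus\{\delta\}$. The induction hypothesis, for the chain from $\alpha$ to $\delta$, gives
$$I(\alpha,\delta\mid W)\quad\text{and}\quad I(\alpha,\delta\mid W\cup\beta).$$
Since $\beta$ and $\delta$ are adjacent, weak transitivity yields $I(\alpha,\beta\mid W)$. Together with $I(\alpha,\delta\mid W)$, this gives $I(\alpha,\beta\mid W\cup\delta)$ by Lemma 1. The set $Z$ is either $W$ or $W\cup\delta$. □

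*Proof of Lemma 3.* Let $\delta\alpha\gamma\beta$ be a chain. Since $\delta$ and $\alpha$ are adjacent, the first and third alternatives of P10 fail, so $I(\delta,\beta\mid\alpha\cup\gamma)$. By shrinkage, reversing the chain if necessary, we may assume $I(\delta,\beta\mid\alpha)$. As $\gamma$ and $\beta$ are adjacent, weak transitivity applied to these two statements gives $I(\delta,\gamma\mid\alpha)$. By (1), $\alpha$ is a non-collider. □

*Proof of Lemma 4.* Suppose that both arrows are basic. Then $t_1$ has a neighbour $s$ with $I(t_0,s\mid\emptyset)$, and $t_{n-1}$ has a neighbour $s'$ with $I(t_n,s'\mid\emptyset)$. Recall that $G_M$ is a forest. If $n=1$, then $s\,t_1t_0\,s'$ is a chain contradicting Lemma 3.

Let $n\ge2$. We claim that $s\,t_1\cdots t_n$ is also a chain without colliders. We have $s\ne t_2$, because $t_0$ and $t_2$ are marginally dependent. Lemma 2 gives $I(t_0,t_2\mid t_1)$ and $I(t_0,t_2\mid t_1\cup s)$, so weak transitivity gives $I(t_0,s\mid t_1)$ or $I(s,t_2\mid t_1)$. By (1), the first is false, and the second makes $t_1$ a non-collider on $s\,t_1t_2$. This proves the claim.

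The same argument allows $t_n$ to be replaced by $s'$ in either chain. Hence each of $t_0,s$ is distinct from each of $t_n,s'$ and, by (3), marginally dependent on it. Marginal chordality gives $I(t_0,s\mid\delta)$ for some $\delta\in\{t_n,s'\}$. With $I(t_0,s\mid\emptyset)$, weak transitivity then makes $\delta$ marginally independent of $t_0$ or of $s$, a contradiction. □

*Proof of Lemma 5.* For marginally dependent $\alpha,\beta$, put
$$S(\alpha,\beta)=\{\gamma\in U\setminus\{\alpha,\beta\}: I(\alpha,\beta\mid\gamma)\}.$$
We use induction on $|S(\alpha,\beta)|$, and may assume that $\alpha$ and $\beta$ are not adjacent. A minimal set separating them is non-empty, and by shrinkage it consists of one element $\gamma$. By Lemma 1, $\gamma$ is marginally dependent on both $\alpha$ and $\beta$.

Let $\delta\in S(\alpha,\gamma)$. Then $\delta\ne\beta$, since $I(\alpha,\gamma\mid\beta)$ and $I(\alpha,\beta\mid\gamma)$ would give $I(\alpha,\beta\mid\emptyset)$ by intersection and decomposition. Semi-strong union gives $I(\alpha,\beta\mid\delta\cup\gamma)$. Together with $I(\alpha,\gamma\mid\delta)$, this yields $I(\alpha,\beta\mid\delta)$ by Lemma 1.

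Thus $S(\alpha,\gamma)\subseteq S(\alpha,\beta)\setminus\{\gamma\}$, and the same holds for $S(\beta,\gamma)$ by symmetry. By induction, $\alpha$ and $\beta$ both lie in the connected component of $\gamma$. □
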